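# Privacy-preserving scalar products of long vectors at additive cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Building a Naïve Bayes classifier on vertically partitioned data comes down to a table of scalar products between $r$ vectors at one site and $k$ vectors at another, each of length $n$. Computed entry by entry, the table takes $rkn$ secure multiplications. This paper shows that for long vectors the cost is additive in $r$ and $k$. For every $\delta>0$, $(r+k+\delta)n$ multiplications suffice once the field and $n$ are large enough in terms of $r$, $k$ and $\delta$. Over every finite commutative ring, $O((r+k)n)$ suffice when $\min(r,k)$ is polylogarithmic in $n$. On unrestricted vectors, bilinear methods over a field need $(r+k-1)n$, and every perfectly private protocol needs $\max(r,k)\,n$. As a consequence, a circuit hidden from both sites can be evaluated on $n$ instances at constant cost per gate and instance, if its size is polylogarithmic in $n$. Also, $N$ records of $w$ bits can be secretly permuted with $O(1+\log N/\log\log w)$ bit oblivious transfers per bit. All protocols are perfectly private against semi-honest parties, given ideal secure multiplication.

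**Keywords** Data mining · Privacy · Scalar product · Oblivious transfer · Bilinear complexity

## 1 Introduction

Organizations that hold different facts about the same people are often forbidden to pool them. A hospital knows treatments, an insurer knows outcomes, and neither may show its records to the other. Secure computation lets them build a joint model anyway. The question is then what this costs. Must the cryptographic work grow with the amount of *computation* in the mining task, or only with the amount of *data* being protected?

The Naïve Bayes protocol of Vaidya, Kantarcıoğlu and Clifton [25] poses this question in its simplest form. One site holds $r$ vectors derived from the attributes, the other holds $k$ vectors derived from the classes, and a secure scalar product is run for each pair. The authors observe that the resulting $O(rkn)$ cost becomes a burden as $r$ and $k$ grow. The vectors contain only $(r+k)n$ entries. Fast matrix multiplication narrows the gap, but for comparable $r$ and $k$ the published bounds known to us leave a factor that grows with $r$ and $k$, however large $n$ is.

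We close this gap for long vectors. Our unit of cost is one secure multiplication of two privately held ring elements. Over $\mathbb F_2$ this is one oblivious transfer of a bit. All results are for semi-honest parties and perfect privacy.

- **Building the model.** Over a large enough field and for large enough $n$, all $rk$ scalar products cost as much as $r+k+\delta$ separate ones (Theorem 2). No bilinear method gets below $r+k-1$, and no private protocol for unrestricted vectors gets below $\max(r,k)$ (Theorems 3 and 4). Over any finite commutative ring the cost is that of $O(r+k)$ scalar products, provided $\min(r,k)\le(\log n)^{c}$ for a constant $c$.
- **Hiding the model.** In [25] the parameters of the classifier are hidden from both sites, while its form is public. We hide the form as well. A secret circuit of size polylogarithmic in $n$ can be applied to $n$ instances at constant cost per input, output and multiplication gate. Secret linear gates are free (Theorem 7).
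- **Hiding which record is used.** Secretly permuting $N$ records of $w$ bits takes $O(1+\log N/\log\log w)$ oblivious transfers per bit, where switching networks take $\Theta(\log N)$. The same amortized overhead holds for secret reads and writes when $w\ge N\log N$ (Theorem 8).

These results concern the asymptotic price of privacy. The sharp constant needs very long vectors, and the protocols save secure multiplications by doing more local arithmetic.

Section 2 reduces Naïve Bayes to scalar products. Section 3 covers earlier work and the security model. Section 4 gives the scalar product protocol and the lower bounds, and Sect. 5 applies it to hidden models. Section 6 concludes. The Appendix lists the standard subroutines.

## 2 The Naïve Bayes classifier

Naïve Bayes assigns to an instance $(a_1,\dots,a_d)$ the class $c$ that maximizes $P(c)\prod_iP(a_i\mid c)$. Suppose site $P_1$ holds the attributes of $n$ training records and site $P_2$ holds their classes. Let $y_1,\dots,y_k\in\{0,1\}^n$ be the indicator vectors of the classes.

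For a nominal attribute, the estimate of $P(a\mid c)$ needs the number of records with value $a$ and class $c$. This is the scalar product of two indicator vectors. For a numeric attribute, the mean and variance within a class need the scalar products of the class indicator with the attribute column and with its coordinatewise square.

Let $x_1,\dots,x_r$ list all these vectors of $P_1$, scaled to integers. The model is determined by the class sizes, which $P_2$ knows, and by the table

$$Z_{ab}=x_a\cdot y_b\qquad(1\le a\le r,\ 1\le b\le k),\tag{1}$$

computed modulo a prime large enough to avoid overflow. Given shares of $Z$, generic circuit evaluation produces shares of the parameters without touching the records again. The same table is the cross-site part of a covariance matrix or of the normal equations in regression [14]. We therefore study (1) for arbitrary vectors.

## 3 Related work in privacy-preserving computation

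Secure scalar products are a standard tool for vertically partitioned data [16], and tables of them are commonly computed one entry at a time [14,25]. A single secure multiplication can be obtained from homomorphic encryption or from oblivious transfer [12,15]. We reduce the number of multiplications, so either implementation can be used.

Any bilinear algorithm for matrix multiplication gives a protocol for (1). For $r=k=m$, square algorithms cost $m^{\omega-1+o(1)}$ per record. The recently announced bound $\omega\le 9/4$ over the complex numbers [23] corresponds to $m^{5/4+o(1)}$. Brockett and Dobkin [6] and Coppersmith [10] obtain nearly linear cost when one of $r,k$ is much larger than the other.

The closest result is that of Lotti and Romani [21], which gives $m^{1+o(1)}$ per record for long vectors. Powers of Schönhage's identity [24] even give $O(m)$ per record for *border* rank. Such algorithms are approximate, however, and the standard conversion to exact ones loses a factor growing with $m$. Our algorithms are exact, and over large fields they come within one multiplication per record of the classical lower bound [5,7]. They do not improve any matrix multiplication exponent.

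Lemma 2 borrows its pattern of vanishing row and column sums from Schönhage. The space of polynomials in Lemma 1, which barely grows under multiplication by a variable, was suggested by interference alignment [8]. Applebaum and Arkis [1] found a similar phenomenon in secret sharing, where very long secrets permit a constant rate.

Hiding a circuit with $s$ gates costs $O(s\log s)$ by universal circuits [26] or oblivious switching networks [4,22]. Tree-based oblivious RAM gives secret memory access with roughly logarithmic overhead [27]. Computational tools can remove these logarithms from the communication: homomorphic encryption does so for circuits [19] and memories [11], and pseudorandom generators do so for permutations [9]. Our protocols assume nothing beyond the ideal multiplications. They combine the new algorithms with Beaver's masking technique [2] and with reading a masked public memory through a shared selection vector [13]. They do not conflict with the oblivious RAM lower bound [20], which counts local memory probes.

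### 3.1 Secure multiparty computation

Throughout, $\mathcal R$ is a finite commutative ring with $1\ne0$, and logarithms are to base 2. A value is *shared* if it is the sum of a share held by $P_1$ and a share held by $P_2$. The shares are *fresh* if they are uniform subject to their sum. To *open* a value, the sites exchange their shares.

The sites have private channels and can sample uniformly from finite sets. They may also make *product calls*: $P_1$ submits $x\in\mathcal R$, $P_2$ submits $y\in\mathcal R$, and they receive fresh shares of $xy$. This is equivalent to oblivious linear evaluation. Over $\mathbb F_2$ it is one oblivious transfer, in which $P_1$ offers $(\gamma,\gamma+x)$ for a random $\gamma$ and $P_2$ chooses with $y$.

We use the perfect version of semi-honest privacy [17]. The *view* of a site consists of its input, its random choices, the messages it receives and the results of its calls.

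**Definition 1** A protocol *privately computes* a randomized function $F$ if each site has a simulator with the following property. For all inputs, the pair (the site's view, all outputs) has exactly the distribution of the pair (the simulated view, the value of $F$). The simulator is given only that site's input and its part of the value of $F$. For a coalition, the members' views, inputs and outputs are pooled.

## 4 Scalar products for vertically partitioned data

### 4.1 Building the table

Let $M$ be an $r\times k$ matrix of variables. Write $\rho(r,k,n)$ for the least number of terms in a polynomial identity

$$\sum_{a,b}M_{ab}\,(x_a\cdot y_b)=\sum_{i=1}^{\rho}\lambda_i(M)\,f_i(x)\,g_i(y),\tag{2}$$

where $\lambda_i,f_i,g_i$ are linear forms over $\mathcal R$. This is the rank of the matrix multiplication tensor. It is symmetric in $r$ and $k$, and it is monotone and subadditive in each argument. Tensoring two identities shows that $\rho(rr',kk',nn')\le\rho(r,k,n)\rho(r',k',n')$ [7].

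Identity (2) can be read in two ways. Comparing coefficients of $M_{ab}$ expresses $Z_{ab}$ as a linear combination of the products $f_i(x)g_i(y)$. This gives Algorithm 1.

**Algorithm 1** Shares of all scalar products

*Require:* $P_1$ holds $x_1,\dots,x_r$; $P_2$ holds $y_1,\dots,y_k$; an identity (2) is public.

1. $P_1$ computes every $f_i(x)$, and $P_2$ computes every $g_i(y)$.
2. In parallel for all $i$, a product call gives shares of $f_i(x)g_i(y)$.
3. For each $(a,b)$, each site sums its shares, weighting the $i$th by the coefficient of $M_{ab}$ in $\lambda_i$.
4. The sites refresh these shares (see the Appendix) and output them.

Comparing coefficients of $y$ instead expresses the $k$ vectors

$$o_b=\sum_aM_{ab}\,x_a\tag{3}$$

linearly in the products $\lambda_i(M)f_i(x)$. So if one site holds $M$ and the other holds $x$, they can obtain shares of (3) with $\rho$ calls. Conversely, any such expression for (3) yields (2) on forming $\sum_b o_b\cdot y_b$.

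It is therefore enough to compute (3) with few products. The idea is to regard each $x_a$ as the coefficient list of a polynomial in $rk$ variables $z_{ab}$. The whole matrix $M$ then acts as a single operator, and differentiation picks out its entries. All derivatives are formal.

#### 4.1.1 Large fields

**Lemma 1** *Let $T\ge1$, let $\mathcal R$ be a field with at least $T+2$ elements, and let $n=\binom{rk+T}{T}$. Then*

$$\rho(r,k,n)\le\Big(r+k+\frac{r^2k}{T+1}\Big)n .$$

*Proof* Let $V_d$ be the space of polynomials of total degree at most $d$ in the $z_{ab}$. Since $\dim V_T=n$, we may identify each $x_a$ with an element of $V_T$. Write $\partial_{ab}=\partial/\partial z_{ab}$, and set

$$D=\sum_{a,b}M_{ab}z_{ab},\qquad u_b=\sum_a\partial_{ab}\,x_a .$$

The product rule gives $\partial_{ab}(Dx_a)=M_{ab}x_a+D\,\partial_{ab}x_a$. Summing over $a$,

$$o_b=\sum_a\partial_{ab}(Dx_a)-Du_b .\tag{4}$$

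Thus all the outputs are fixed linear functions of just $r+k$ polynomial products, namely $Dx_a\in V_{T+1}$ and $Du_b\in V_T$.

We compute these by interpolation. Fix distinct elements $\theta_0,\dots,\theta_{T+1}$ and a degree $d\le T+1$. To each exponent vector $\alpha$ with $|\alpha|\le d$ attach the point $\theta_\alpha=(\theta_{\alpha_{ab}})_{a,b}$. The polynomial $\prod_{a,b}\prod_{j<\alpha_{ab}}(z_{ab}-\theta_j)$ lies in $V_d$. It is nonzero at $\theta_\alpha$, and it vanishes at $\theta_\beta$ unless $\beta\ge\alpha$ coordinatewise. By triangularity, evaluation at these $\dim V_d$ points is a linear bijection on $V_d$.

At each point, the value of $Dx_a$ or $Du_b$ is a linear form in $M$ times a linear form in $x$. Hence

$$\rho(r,k,n)\le r\dim V_{T+1}+k\dim V_T=rn\Big(1+\frac{rk}{T+1}\Big)+kn.\qquad\square$$

#### 4.1.2 Arbitrary rings

Small fields lack interpolation points. The next identity has integer coefficients, and it also applies to shorter vectors.

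**Lemma 2** *Let $r,k\ge2$, $T\ge1$ and $n=\binom{(r-1)(k-1)+T-1}{T}$. Over every $\mathcal R$,*

$$\rho(r,k,n)\le\binom{rk+T}{T+1}+\binom{rk+T-1}{T}.$$

*Proof* Define linear forms and derivations

$$s_a=\sum_bz_{ab},\qquad \Delta_b=\sum_a\partial_{ab},\qquad E=\sum_{a,b}M_{ab}\,z_{ab}\,\partial_{ab}.$$

For all $a,b$ we have $\Delta_bs_a=1$ and $\Delta_b(Es_a)=M_{ab}$.

For $a<r$ and $b<k$, put $\zeta_{ab}=z_{ab}-z_{rb}$. These differences are algebraically independent, and there are $n$ monomials of degree $T$ in them. Identify each $x_a$ with a combination of these monomials. Every $\Delta_b$ kills every difference $\zeta_{a'b'}$, so $\Delta_bx_a=0$.

Let $\pi$ be the $\mathcal R$-algebra endomorphism given by

$$z_{ab}\mapsto\zeta_{ab}\ \ (a<r,\ b<k),\qquad z_{ak}\mapsto-\sum_{b<k}\zeta_{ab}\ \ (a<r),\qquad z_{rb}\mapsto0\ \ (b\le k).$$

It kills every $s_a$. It fixes every $\zeta_{ab}$, and hence every $x_a$.

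Put $X=\sum_as_ax_a$ and $Y=\sum_ax_a$. Then $EX=\sum_a\big((Es_a)x_a+s_aEx_a\big)$, and a second use of the product rule gives

$$\Delta_b(EX)=\sum_aM_{ab}x_a+EY+\sum_as_a\,\Delta_b(Ex_a).$$

Applying $\pi$ removes the last sum, so

$$o_b=\pi\big(\Delta_b(EX)-EY\big).\tag{5}$$

The maps $\pi$ and $\Delta_b$ do not depend on $M$. The operator $E$ multiplies the coefficient of $z^\alpha$ by the linear form $\sum_{a,b}\alpha_{ab}M_{ab}$. So $EX$ takes one product per monomial of degree $T+1$ in the $z_{ab}$, and $EY$ takes one per monomial of degree $T$. □

### 4.2 Proof of security

**Theorem 1** *Algorithm 1 privately computes fresh shares of the table (1). It makes one product call per term of (2), all in one round, and sends $rk$ further ring elements.*

*Proof* Correctness follows from (2). Whatever the inputs, the results a site receives in step 2 are independent and uniform. The simulator samples them and carries out step 3. It then chooses the refreshing values of step 4 so that the site ends with its prescribed output shares. Those shares are uniform, so the refreshing values are uniform and independent of the call results, as in a real run. In both cases the other site's output is $Z$ minus this site's output. □

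### 4.3 Communication and computation cost

The next theorem is the main result. By Theorem 1, each of its bounds is a bound on the product calls needed for (1).

**Theorem 2** *Let $r,k\ge1$.*

*(a) Let $0<\delta\le1$ and $\tau=\lceil2r^2k/\delta\rceil$. If $\mathcal R$ is a field with more than $\tau$ elements and $n\ge2(r+k+1)\tau^{rk}/\delta$, then*

$$\rho(r,k,n)\le(r+k+\delta)\,n .$$

*(b) Let $j\ge1$ be an integer and $m=\lceil\min(r,k)^{1/j}\rceil$. Over every $\mathcal R$, if $n\ge m^{jm}$, then*

$$\rho(r,k,n)\le14^j(r+k)\,n .$$

*(c) For every $c>0$ there is a constant $C$ such that, over every $\mathcal R$, $\rho(r,k,n)\le C(r+k)n$ whenever $\min(r,k)\le(\log n)^c$.*

*Proof* (a) Use Lemma 1 with $T=\tau-1$. Its block length $n_0$ is at most $\tau^{rk}$. Splitting the records into blocks and padding the last one gives

$$\rho(r,k,n)\le(r+k+\delta/2)(n+n_0)\le(r+k+\delta)n .$$

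(b) We first show that for every $m$ there is an $n_m\le m^m$ with

$$\rho(m,m,n_m)\le7m\,n_m.\tag{6}$$

For $m\le7$, take $n_m=1$. For $m\ge8$, use Lemma 2 with $T=\lfloor(m-1)/2\rfloor$. Its block length $n_m$ is at most $(m-1)^{2T}\le m^m$. Since $T+1\ge m/2$ and $2T\le m-1$, the number of products divided by $n_m$ is

$$\Big(\frac{m^2+T}{T+1}+1\Big)\prod_{i=0}^{T-1}\frac{m^2+i}{(m-1)^2+i}\le(2m+2)\Big(\frac m{m-1}\Big)^{m-1}\le e\,(2m+2)\le7m .$$

Now assume $k\le r$, and let $g=m^j\ge k$. By convexity, $k\ge(m-1)^j+1\ge2(m/2)^j$, so $g\le2^{j-1}k$. The $j$th tensor power of (6) gives $\rho(g,g,n_m^j)\le7^jg\,n_m^j$. Split the $r$ vectors into groups of $g$, and the records into blocks of $n_m^j\le n$. Then

$$\rho(r,k,n)\le\lceil r/g\rceil\,\lceil n/n_m^j\rceil\,7^jg\,n_m^j\le2\cdot7^j(r+g)\,n\le14^j(r+k)\,n .$$

(c) Take $j=\lceil2c\rceil$, so that $m\le\lceil\sqrt{\log n}\,\rceil$. Then $m^{jm}\le n$ for all $n$ above a bound depending only on $c$, and (b) applies. Below that bound, $\min(r,k)$ is bounded in terms of $c$, and $\rho\le rkn$ suffices. □

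The identities are explicit. Their linear maps are evaluations, interpolations, derivatives and substitutions on spaces of dimension at most the number of products. For fixed $\delta$, $j$ or $c$, the local work is therefore polynomially many ring operations in $r$, $k$ and $n$.

Savings begin well before the asymptotic regime. Table 1 evaluates the bound of Lemma 2, rounded up.

**Table 1** Product calls per record

| $r=k$ | $T$ | Records per block | Entry by entry | Lemma 2 |
|---|---|---|---|---|
| 8 | 2 | 1,225 | 64 | 39.1 |
| 16 | 2 | 25,425 | 256 | 112.6 |
| 16 | 3 | 1,923,825 | 256 | 96.7 |
| 32 | 2 | 462,241 | 1,024 | 389.5 |

### 4.4 Lower bounds

Both bounds below follow from known methods. We prove them to show how little room Theorem 2 leaves. The first is the classical substitution bound [5,7].

**Theorem 3** *Over every field, $\rho(r,k,n)\ge(r+k-1)n$.*

*Proof* Consider an identity (2). The restrictions of the $f_i$ to the variables $x_r$ span an $n$-dimensional space. Otherwise some $x_r\ne0$, with the other $x_a$ zero, would annihilate the right side but not the left. In particular, $\rho(1,1,n)\ge n$.

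Suppose $r\ge2$, and choose $n$ forms $f_i$ whose restrictions are independent. Solve the equations $f_i=0$ for $x_r$ as a linear function of $x_1,\dots,x_{r-1}$. Substitute this into (2), and set the last row of $M$ to zero. The result is an identity for $(r-1,k,n)$ with $n$ fewer terms. The same step reduces $k$, and induction finishes the proof. □

The second bound allows any amount of interaction and local computation. It uses the entropy method of Winkler and Wullschleger [28].

**Theorem 4** *Suppose a protocol privately computes fresh shares of (1) for arbitrary vectors over $\mathcal R$, and always makes at most $Q$ product calls. Then $Q\ge\max(r,k)\,n$.*

*Proof* Replace the calls by $Q$ precomputed ones (see the Appendix). Let $U$ and $V$ be the values dealt to $P_1$ and $P_2$, so that $H(U\mid V)=Q\log|\mathcal R|$. At the end, let $P_1$ send its output shares to $P_2$. Write $\Pi$ for the transcript. Take $x$ uniform and $y$ fixed.

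Whether $\Pi$ is consistent with $P_1$'s behavior depends only on $x$, $U$ and $P_1$'s coins. Whether it is consistent with $P_2$'s behavior depends only on $V$ and $P_2$'s coins. So, given $(U,\Pi)$, the input $x$ is independent of $P_2$'s view. The table $Z$ is a function of $x$ and also a function of that view. It is therefore determined by $(U,\Pi)$.

By privacy, the distribution of $(x,U,\Pi)$ does not depend on $y$. Letting $y_1$ range over the unit vectors shows that $(U,\Pi)$ determines all of $x$.

Now take $y=0$. By privacy, $x$ is independent of $(V,\Pi)$. Hence

$$rn\log|\mathcal R|=H(x\mid V,\Pi)\le H(U\mid V,\Pi)\le Q\log|\mathcal R| .$$

Exchanging the sites gives $Q\ge kn$. □

The same proof gives $Q\ge r(n-1)$ when the $y_b$ must be indicators of $k\ge2$ classes. Obtain unit vectors by placing one record alone in the first class, and replace $y=0$ by placing all records in one class, which reveals only $r$ sums. The bound does require the $x_a$ to be unrestricted. It says nothing about, for example, the indicator vectors of a single nominal attribute.

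### 4.5 Effect of collusion

Suppose there are $K$ sites, and site $i$ holds $r_i$ arbitrary vectors. Each pair is to receive fresh shares of its own table. Let $d=\sum_ir_i$.

**Theorem 5** *Running Algorithm 1 for each pair is private against every coalition. Conversely, any protocol private against every coalition makes, in the worst case, at least $\max(r_i,r_j)\,n$ calls between sites $i$ and $j$.*

*Proof* The pairwise runs use independent randomness. A run with one member in the coalition is simulated by Theorem 1. In a run with two members, the coalition knows both inputs and both outputs.

For the converse, set the inputs of all sites other than $i$ and $j$ to zero, and repeat the proof of Theorem 4. Let $U,V$ cover only the calls between $i$ and $j$, and add the entire views of the other sites to $\Pi$. Given the other sites' dealt values, the remaining values dealt to $i$ and to $j$ are independent. They can thus be treated as private coins, and the conditional independence still holds. The two uses of privacy now concern the coalition of all sites but $j$, and that of all sites but $i$. □

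Since $\sum_{i<j}(r_i+r_j)=(K-1)d$, Theorem 2(a) gives a total cost per record arbitrarily close to $(K-1)d$, for large enough fields and $n$. The pairwise lower bounds add up to at least half of this.

## 5 Hiding the model

We return to two sites and use the second reading of (2), in which a secret matrix acts on long secret vectors.

### 5.1 Evaluating a batch of instances

Consider a circuit over $\mathcal R$ with $u$ inputs, $s$ multiplication gates and $t$ outputs. Its *values* are the constant 1, the inputs and the results of the gates, in that order. Each gate multiplies two arbitrary linear combinations of earlier values, and each output is a linear combination of values.

There are thus $p=u+s+1$ values and $q=2s+t$ linear combinations. Let $c_1,\dots,c_q\in\mathcal R^p$ be their coefficient vectors, with zeros at values not yet computed. These vectors are shared, and only $u,s,t$ are public. Over $\mathbb F_2$ this covers every Boolean circuit. The sites need not know which attributes the classifier uses, or even whether it is Naïve Bayes.

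For a batch of $n$ instances, let $v_a\in\mathcal R^n$ list the $a$th value across the batch.

**Algorithm 2** Evaluating a hidden circuit

*Require:* shares of $c_1,\dots,c_q$ and of the $n$ instances.

1. Each site samples uniform shares of $A_1,\dots,A_q\in\mathcal R^p$ and of $B_1,\dots,B_p\in\mathcal R^n$.
2. The sites compute shares of all $C_b=\sum_a(A_b)_aB_a$, using (3) for each of the two cross terms.
3. They process the circuit in order. As soon as $v_a$ is available in shared form, they open $d_a=v_a-B_a$.
4. To form the $b$th linear combination, they open $e_b=c_b-A_b$ and locally compute shares of
$$\sum_{a\text{ available}}(c_b)_a\,d_a+\sum_{a=1}^p(e_b)_a\,B_a+C_b.\tag{7}$$
5. At each gate they multiply the two shared vectors coordinatewise.
6. They refresh the shares of the outputs.

Every product in (7) has one public factor, so step 4 needs no calls. The last two terms add up to $\sum_a(c_b)_aB_a$. Hence (7) equals $\sum_a(c_b)_av_a$, and the algorithm is correct.

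### 5.2 Permuting and looking up records

Let $\mathcal R=\mathbb F_2$, and suppose $N\ge2$ records of $w\ge4$ bits are shared.

**Permuting.** Suppose one site knows a permutation to be applied to the records. Pad $N$ to a power of two. The Beneš network [4] realizes the permutation in $2\log N-1$ layers. Each layer conditionally swaps pairs of positions that differ in one publicly known bit.

Let $h$ be the largest integer such that $m=2^h$ satisfies $m\le N$ and $m^m\le w$. Any $h$ consecutive layers involve at most $h$ bits. They therefore act as secret $m\times m$ matrices on $N/m$ public groups of records. The sites apply the network $h$ layers at a time. The owner of the permutation applies each matrix to its own shares, and (3) is used on the other site's shares. The final shares are refreshed.

**Reading and writing.** An *access* takes a shared address, a shared flag and a shared record. It returns fresh shares of the record at that address, and overwrites it if the flag is set. Algorithm 3 serves $N$ accesses and is then repeated.

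**Algorithm 3** One period of $N$ accesses

1. The sites sample uniform shares of $B_1,\dots,B_{2N}\in\mathbb F_2^w$. Each $P_i$ picks a uniform permutation $\sigma_i$ of $\{1,\dots,2N\}$. Permuting twice, they obtain shares of $C$ with $C_{\sigma(a)}=B_a$, where $\sigma=\sigma_2\sigma_1$.
2. To *store* a shared record $v$ in the next unused row $a$, they open $d_a=v-B_a$.
3. To *fetch* a row whose index $a$ is shared, they evaluate a Boolean circuit giving shares of $\sigma(a)$ and of the unit vector $c$ at position $a$. They open $\sigma(a)$ and locally form shares of $\sum_ic_id_i+C_{\sigma(a)}$, summing over the rows stored so far.
4. They begin by storing the $N$ current records. They keep a shared map from addresses to rows.
5. For each access, they fetch the row of the given address and output refreshed shares of it. They select the old or new record according to the flag, store it, and update the map.
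6. After $N$ accesses, they fetch the current row of each address.

A fetch returns $d_a+B_a$, which is the stored record. Every access moves its address to a new row, so no row is fetched twice in a period.

### 5.3 Proof of security

**Theorem 6** *Algorithm 2, the permutation protocol and Algorithm 3 privately compute fresh shares of their results. In Algorithm 3, each access may be chosen after the previous results are known.*

*Proof* Fix the inputs and consider one site. Its results from product calls are uniform whatever the arguments. We may therefore regard them as drawn in advance, independently of both sites' coins. The other site's message in an opening equals the opened value minus a share that this site already knows. So it is enough to simulate the opened values.

These have the forms $v-B_a$, $c_b-A_b$ and $\sigma(a)$. By correctness, $v$, $c_b$ and $a$ depend only on the inputs. The other site's contributions make the masks $A_b$, $B_a$ and $\sigma$ uniform, mutually independent, and independent of this site's coins and call results. Each $A_b$ and $B_a$ masks one opening, and $\sigma$ is opened at distinct arguments.

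The simulator therefore uses independent uniform vectors for the first two forms. For the third, it uses a uniform position not yet opened in the period. It matches the output shares through the refreshing values, as in Theorem 1.

For adaptive accesses, apply this argument one step at a time. The other site's output shares are determined by the returned records and this site's shares. So, given the view and all outputs so far, the unused masks and the unopened part of $\sigma$ remain uniform. □

### 5.4 Communication and computation cost

**Theorem 7** *Algorithm 2 makes $2\rho(p,q,n)+2sn$ product calls. In particular:*

*(a) If $\mathcal R$ is a field, and $|\mathcal R|$ and $n$ are large enough in terms of $u,s,t$, it makes at most $8s+2u+2t+3$ calls per instance.*

*(b) Over every $\mathcal R$, if $u+s+1\le(\log n)^c$, it makes $O(u+s+t)$ calls and sends $O(u+s+t)$ ring elements per instance. The constants depend only on $c$.*

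*Proof* Step 2 makes $2\rho(p,q,n)$ calls and step 5 makes $2sn$. We have $p+q=3s+u+t+1$. Part (a) follows from Theorem 2(a) with $\delta=1/2$, and the call count in (b) follows from Theorem 2(c). The messages contain $2pn+2pq+tn$ elements, and $p=O(n)$ under the hypothesis of (b). □

The standard protocol for a *public* circuit makes $2s$ calls per instance [18]. In the regime of (a), hiding all the wiring and coefficients thus costs a factor of four per gate. This holds even though the circuit may have $\Theta(s^2)$ secret coefficients.

**Theorem 8** *Let $N\ge2$, $w\ge4$ and $\eta=1+\log N/\log\log w$.*

*(a) The permutation protocol uses $O(\eta Nw)$ bit oblivious transfers and bits of communication.*

*(b) Over any sequence of at least $N$ accesses, Algorithm 3 uses $O(\eta w+N\log N)$ bit oblivious transfers and bits of communication per access.*

*In particular, if $N\le(\log w)^c$ for a constant $c$, both have constant cost per bit permuted or accessed.*

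*Proof* (a) Since $m^m\le w$, Theorem 2(b) with $j=1$ applies an $m\times m$ matrix with at most $28mw$ calls. Each group of $h$ layers thus costs $O(Nw)$, and there are $\lceil(2\log N-1)/h\rceil$ groups. We have $h\ge1$ because $w\ge4$. The condition $m^m\le w$ reads $h2^h\le\log w$, which holds whenever $4^h\le\log w$. Hence $h\ge\min(\log N,\lfloor\frac12\log\log w\rfloor)$, and the number of groups is $O(\eta)$.

(b) A period uses two permutations of $2N$ records, $2N$ stores, $2N$ fetches and $N$ selections. A store, selection or refresh costs $O(w)$. The address map and the tables of $\sigma_1$ and $\sigma_2$ have $O(N)$ entries of $O(\log N)$ bits. Scanning them, updating the map and forming a unit vector take $O(N\log N)$ gates per fetch. Dividing the total by $N$ gives the bound. □

## 6 Conclusion

For long vectors, the cryptographic cost of a table of scalar products is proportional to the size of the data. Over large fields we have determined it to within a factor approaching two among all perfectly private protocols. Among bilinear methods, the remaining gap approaches one scalar product. In the same regime, hiding the structure of a classifier or the address of a record costs only a constant factor.

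The main limitation is the length of the vectors. Constant overhead is proved only when the smaller side of the table is polylogarithmic in $n$, and we do not know whether polynomially long vectors suffice. We also leave open the exact constant between $\max(r,k)$ and $r+k$, and security against malicious parties. The broadest open question is whether every function, evaluated on enough instances, needs only a constant number of oblivious transfers per input and output bit.

## Appendix: Secure computation subroutines

**Refreshing shares.** $P_1$ picks a uniform element, adds it to its share and sends it to $P_2$, which subtracts it from its own share.

**Multiplying shared values.** In $(x_1+x_2)(y_1+y_2)$, the terms $x_1y_1$ and $x_2y_2$ are local, and each cross term takes one product call. Linear operations with public coefficients are local. A public circuit can therefore be evaluated on shares with two calls per multiplication gate and no openings [17,18].

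**Precomputed calls** [3]. A dealer gives $(\alpha,\gamma_1)$ to $P_1$ and $(\beta,\gamma_2)$ to $P_2$, uniform subject to $\gamma_1+\gamma_2=\alpha\beta$. To multiply $x$ and $y$, the sites exchange $x-\alpha$ and $y-\beta$. They output $\alpha(y-\beta)+\gamma_1$ and $(x-\alpha)y+\gamma_2$, which are fresh shares of $xy$. Given its output, a site's view is simulated by sampling its mask and the incoming message uniformly and solving for its $\gamma_i$. The replacement thus preserves perfect privacy.
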